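# A BILLIARD LIMIT FOR THE FLETCHER–REEVES METHOD AND A SEPARATION OF CONJUGATE GRADIENT FORMULAS IN STRICTLY CURVED VALLEYS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Conjugate gradient formulas are usually ranked by experiments on valley functions such as that of Rosenbrock. We prove such a ranking for $f=\varphi+\frac{\kappa}{2}c^2$ as $\kappa\to\infty$. We assume that $\{c=0\}$ is a strictly curved hypersurface, that the line search is exact, and that the run starts on or near the valley and descends to a fixed level through noncritical levels. The MMSSS2 and RMIL methods follow the gradient flow of the valley and take $(C+o(1))\kappa^{1/3}$ iterations, with $C$ explicit. The unrestarted Fletcher–Reeves, conjugate descent and Dai–Yuan methods take $\Theta(\kappa^{1/2})$ iterations. Their iterates converge to a geodesic billiard in a shrinking sublevel set, provided that its collisions are transversal and finite in number. In that case we also obtain the exact leading constant.

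*Mathematics Subject Classification.* 65K10, 90C30, 49M37.

*Key words and phrases.* Conjugate gradient method, Curved valley, Number of iterations, Billiard, Exact line search.

## 1. INTRODUCTION

This paper concerns the unconstrained problem

$$\min\{f(\mathbf x)\mid \mathbf x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is smooth. Write $\mathbf g_k=\nabla f(\mathbf x_k)$. A conjugate gradient method produces the points

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\quad k=0,1,2,\dots\tag{1.2}$$

We use the exact line search that stops at the first stationary point,

$$\alpha_k=\min\{\alpha>0\mid \nabla f(\mathbf x_k+\alpha\mathbf d_k)^T\mathbf d_k=0\}.\tag{1.3}$$

The directions, with no periodic restart, are

$$\mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}\quad(k\ge1).\tag{1.4}$$

The Fletcher–Reeves (FR) [2], conjugate descent (CD) [3], Dai–Yuan (DY) [4] and RMIL [5] parameters are

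$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|\mathbf g_k\|^2}{\mathbf d_{k-1}^T\mathbf g_{k-1}},$$

$$\beta_k^{DY}=\frac{\|\mathbf g_k\|^2}{\mathbf d_{k-1}^T(\mathbf g_k-\mathbf g_{k-1})},\qquad \beta_k^{RMIL}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf d_{k-1}\|^2}.$$

Starting from the WYL [6] and NPRP [7] formulas, Malik et al. [1] introduced

$$\beta_k^{MMSSS2}=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(1+\frac{\|\mathbf g_k\|}{\|\mathbf g_k-\mathbf g_{k-1}\|}\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{(1-\mu)\|\mathbf d_{k-1}\|^2+\mu\|\mathbf g_{k-1}\|^2}\tag{1.5}$$

with $\mu=0.6$. We allow any fixed $\mu\in[0,1]$. Under (1.3) we have $\mathbf g_{k+1}^T\mathbf d_k=0$ and $\mathbf g_k^T\mathbf d_k=-\|\mathbf g_k\|^2$, so CD and DY coincide with FR.

Global convergence is known for FR [8, 9] and for MMSSS2 [1], so it does not tell them apart. The evidence for a difference is numerical. On 98 problems, [1] reports a total of 4,675 iterations for MMSSS2 and more than 32,000 for each of FR, CD and DY.

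The closest theoretical work is that of Powell [10]. He showed that one poor FR direction tends to be followed by many small steps, and he proposed a restart test based on $|\mathbf g_k^T\mathbf g_{k-1}|$. Gilbert and Nocedal [11] extended his argument to inexact searches. Das Gupta et al. [12] gave worst-case bounds for FR and Polak–Ribière–Polyak on strongly convex functions. For penalty functions, Luenberger [13] found the local rate of a periodically restarted method. Davis et al. [14] analyzed a gradient method that alternates short and long steps along a ravine. These works do not determine the path of an unrestarted conjugate gradient method along a valley, or the number of iterations spent on it.

We determine both for

$$f=\varphi+\frac{\kappa}{2}c^2,\qquad\kappa\to\infty,\tag{1.6}$$

where $c$ is scalar and its zero set is strictly curved. Under Assumption 1 below, the results are as follows.

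- MMSSS2 and RMIL enter a cycle of two long steps and one short step. They follow the gradient flow of the valley, and their count is asymptotic to an explicit multiple of $\kappa^{1/3}$ (Theorem 3.1).
- FR, CD and DY need $\Theta(\kappa^{1/2})$ iterations. Their limit path follows geodesics and is reflected by a moving level set of $\varphi$. This description, and an exact constant, hold when the reflections are transversal and finite in number (Theorem 3.2).

The exponent $1/3$ comes from an elementary balance for a straight step in a curved valley, and we claim no novelty for it. Our contributions are the billiard limit, the constants and the separation between formulas. The compactness argument is modelled on the theory of strong constraining forces [15, 16] and of impacts with measure-valued reactions [17].

## 2. LIMIT FORMULA AND ALGORITHM

Let $\Sigma=\{c=0\}$. Wherever $\nabla c\ne0$, put

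$$\boldsymbol\nu=\frac{\nabla c}{\|\nabla c\|},\qquad \Pi=I-\boldsymbol\nu\boldsymbol\nu^T,\qquad \mathbf w=\Pi\nabla\varphi .$$

On $\Sigma$, the vector $\mathbf w$ is the gradient of $\varphi|_\Sigma$. The gradient of (1.6) splits orthogonally as

$$\nabla f=\mathbf w+G\boldsymbol\nu,\qquad G=\kappa c\|\nabla c\|+\boldsymbol\nu^T\nabla\varphi .\tag{2.1}$$

**Assumption 1.**

*(A1) $\varphi,c\in C^3(\mathbb R^n)$, and for some $\kappa_0>0$ the function $\varphi+\frac{\kappa_0}{2}c^2$ has compact sublevel sets.*

*(A2) On $\Sigma$ we have $\nabla c\neq0$, and $\mathbf v^T\nabla^2c\,\mathbf v>0$ for all nonzero $\mathbf v\perp\nabla c$.*

*(A3) The point $\mathbf x_0$ does not depend on $\kappa$. Either $\mathbf x_0\in\Sigma$, and we put $\bar{\mathbf x}=\mathbf x_0$, or the function $t\mapsto c(\mathbf x_0-t\,c(\mathbf x_0)\nabla c(\mathbf x_0))$ has a zero $\hat t>0$ and a nonvanishing derivative on $[0,\hat t]$. In the second case $\bar{\mathbf x}\in\Sigma$ is the point reached at $\hat t$.*

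*(A4) The target level $L<\varphi(\bar{\mathbf x})$ is fixed, and $\mathbf w\ne0$ on $\{\mathbf x\in\Sigma\mid L\le\varphi(\mathbf x)\le\varphi(\bar{\mathbf x})\}$.*

Condition (A3) holds for every $\mathbf x_0$ in a neighborhood of $\Sigma$.

Put $T=2(\varphi(\bar{\mathbf x})-L)$. For a path $\mathbf X(t)$ on $\Sigma$, define

$$V(t)=\varphi(\bar{\mathbf x})-\frac t2-\varphi(\mathbf X(t)).\tag{2.2}$$

We regard the level set $\{\varphi=\varphi(\bar{\mathbf x})-t/2\}$ in $\Sigma$ as a wall. It moves with velocity $-\mathbf w/(2\|\mathbf w\|^2)$. An elastic collision with this wall changes a velocity $\mathbf P$ into

$$\mathbf P^+=\mathbf P-\frac{1+2\mathbf w^T\mathbf P}{\|\mathbf w\|^2}\,\mathbf w .\tag{2.3}$$

**Algorithm 1.** *(Billiard in the shrinking sublevel set)*

**Step 1.** *Set $t=0$, $\mathbf X(0)=\bar{\mathbf x}$ and $\mathbf P=0$.*

**Step 2.** *Evaluate $\mathbf w$ at $\mathbf X(t)$. The collision is called transversal if $1+2\mathbf w^T\mathbf P>0$. If it is not transversal, stop.*

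**Step 3.** *Compute $\mathbf P^+$ from (2.3).*

**Step 4.** *Follow the geodesic of $\Sigma$ with initial velocity $\mathbf P^+$ until $V$ vanishes again or $t=T$.*

**Step 5.** *If $t=T$, stop. Otherwise set $\mathbf P=\mathbf X'(t-)$ and return to Step 2.*

By (A4), $\mathbf w\ne0$ at each collision. After a transversal collision $V'(t+)=\frac12+\mathbf w^T\mathbf P>0$, so the next flight has positive duration. The collision at $t=0$ is always transversal.

In a flat space with a strictly convex quadratic $\varphi$, Algorithm 1 is the linear conjugate gradient method. Indeed, a particle that leaves the wall with $\mathbf w^T\mathbf P^+=-1$ meets it again at the minimizer along its line. There $\mathbf w^T\mathbf P=0$, and (2.3) is the FR update for $\mathbf P=\mathbf d/\|\mathbf g\|^2$. Algorithm 1 is thus a Riemannian conjugate gradient method in the spirit of [18], with its own step rule and update.

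## 3. ASYMPTOTIC ANALYSIS UNDER EXACT LINE SEARCH

Assumption 1 is in force throughout this section. Limits refer to $\kappa\to\infty$, and $C$ denotes positive constants independent of $\kappa$ and $k$.

**Definition 3.1.** *The number of iterations of a method is $\mathrm{NOI}=\min\{k\mid f(\mathbf x_k)\le L\}$.*

**Definition 3.2.** *The billiard is regular if Algorithm 1 reaches time $T$ after finitely many collisions.*

The first lemma reduces the two cases of (A3) to one.

**Lemma 3.1.** *Consider any of the five methods. If $\mathbf x_0\notin\Sigma$, discard the first step and renumber the iterates. Then there is a constant $\bar G$ such that*

$$\mathbf x_0=\bar{\mathbf x}+O(\kappa^{-1}),\quad \mathbf g_0=\mathbf w(\bar{\mathbf x})+\bar G\boldsymbol\nu(\bar{\mathbf x})+O(\kappa^{-1}),\quad \mathbf d_0=-\mathbf g_0+O(\kappa^{-1}),\tag{3.1}$$

*and $\mathbf d_0+\mathbf g_0\perp\mathbf g_0$.*

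*Proof.* Only the case $\mathbf x_0\notin\Sigma$ needs proof, and we use the original numbering. The vector $\mathbf g_0/\kappa$ and the function $f/\kappa$ depend affinely on $1/\kappa$. At $1/\kappa=0$, the derivative of $t\mapsto f(\mathbf x_0-t\mathbf g_0/\kappa)/\kappa$ is negative on $[0,\hat t)$ and has a simple zero at $\hat t$. The implicit function theorem gives $\mathbf x_1=\bar{\mathbf x}+O(\kappa^{-1})$.

The ray is transversal to $\Sigma$, so (2.1) and $\mathbf g_1^T\mathbf g_0=0$ determine $G(\mathbf x_1)=\bar G+O(\kappa^{-1})$. All five formulas give $\beta_1=\|\mathbf g_1\|^2/\|\mathbf g_0\|^2$. Hence $\beta_1\mathbf d_0$ is $O(\kappa^{-1})$ and is orthogonal to $\mathbf g_1$. □

We keep this numbering from now on, which changes NOI by at most one. The function $f$ decreases along the polygon through the iterates. By (A1), this polygon stays in a fixed compact set, and on it

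$$c=O(\kappa^{-1/2}).\tag{3.2}$$

By (A4) and compactness, we can fix $\delta,w_0>0$ such that, for large $\kappa$,

$$\|\mathbf w\|\ge w_0\quad\text{at all points of the polygon with }\varphi\ge L-2\delta.\tag{3.3}$$

### The MMSSS2 and RMIL methods

Near a point of $\Sigma$ with $\mathbf w\neq0$, define

$$W=\|\mathbf w\|,\quad \mathbf e=-\frac{\mathbf w}{W},\quad B=\mathbf e^T\nabla^2c\,\mathbf e,\quad h=\Big(\frac{2W}{\kappa B^2}\Big)^{1/3},\quad \Lambda=\frac{\|\nabla c\|}{Bh}.$$

The *height* of a point is $\eta=2c/(Bh^2)$. The *slope* of a direction $\mathbf d$ at that point is $\Lambda\boldsymbol\nu^T\mathbf d/\|\mathbf d\|$. By (2.1),

$$G=W\Lambda\eta+O(1).\tag{3.4}$$

In the next three lemmas, $\kappa$ runs through an arbitrary sequence tending to infinity, $k$ may depend on $\kappa$, and $W(\mathbf x_k)$ is bounded away from zero. Thus $h$ has order $\kappa^{-1/3}$ and $\Lambda$ has order $\kappa^{1/3}$. Over a distance $o(1)$, the numbers $W,B,h,\Lambda$ change by factors $1+o(1)$, and $\mathbf e,\boldsymbol\nu$ change by $o(1)$. We omit their arguments when this accuracy suffices.

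**Lemma 3.2.** *Suppose that $\mathbf d_k/\|\mathbf d_k\|=\mathbf e+o(1)$, that the height of $\mathbf x_k$ tends to $\eta\in\mathbb R$, and that the slope of $\mathbf d_k$ there tends to $s\in\mathbb R$. Then $\|\mathbf x_{k+1}-\mathbf x_k\|/h$ is bounded. Along a subsequence on which it tends to $\tau$, the height of $\mathbf x_{k+1}$ and the slope of $\mathbf d_k$ at $\mathbf x_{k+1}$ have limits $\eta_+$ and $s_+$ with*

$$s_+=s+\tau,\qquad \eta_+=\eta+s_+^2-s^2,\qquad \eta_+s_+=1,\qquad \eta_++2s_+^2\ge0.\tag{3.5}$$

*Proof.* On the line $\mathbf x_k+h\tau\,\mathbf d_k/\|\mathbf d_k\|$, Taylor's formula gives

$$\frac{2c}{Bh^2}\to\eta+2s\tau+\tau^2,\qquad \frac{f-\varphi(\mathbf x_k)}{Wh}\to-\tau+\frac14(\eta+2s\tau+\tau^2)^2,$$

in $C^2$ on bounded intervals of $\tau$. The quartic has a positive derivative for large $\tau$, so the scaled step is bounded. The first limit gives the first two relations of (3.5). At the step (1.3), the first derivative of $f$ along the line is zero and the second is nonnegative. This gives the other two relations. □

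Put $\mu=0$ in the case of RMIL. We call $k$ a *floor index of weight* $\theta\in(0,1]$ if $\mathbf g_k$ is bounded, the slope of $\mathbf d_k$ at $\mathbf x_k$ tends to zero, and

$$\frac{\mathbf d_k}{\|\mathbf g_k\|^2}=\frac{\mathbf e}{W}+o(1),\qquad \frac{\|\mathbf g_k\|^2}{(1-\mu)\|\mathbf d_k\|^2+\mu\|\mathbf g_k\|^2}\to\theta .$$

By (3.4), the height of $\mathbf x_k$ then tends to zero. Let $\gamma=0.6823\ldots$ be the real root of $\gamma^3+\gamma=1$.

**Lemma 3.3.** *Let $k$ be a floor index of weight $\theta$. The next two steps have length $O(h)$, and the height of $\mathbf x_{k+2}$ is bounded and bounded away from zero. The vector $\mathbf y=\mathbf d_{k+2}+\mathbf g_{k+2}$ is bounded for RMIL, and it is zero for MMSSS2 when $\kappa$ is large.*

*If $\theta=1$, then the height of $\mathbf x_{k+2}$ tends to $1+\gamma^2$, and*

$$\mathbf x_{k+2}=\mathbf x_k+(1+\gamma)h\,\mathbf e+o(h),\qquad \|\mathbf y\|\le(\gamma+o(1))W.$$

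*Proof.* Lemma 3.2 with $\eta=s=0$ gives $\tau=\eta_+=s_+=1$. By (3.4), $\mathbf g_{k+1}=W\Lambda(\boldsymbol\nu+o(1))$. Since $\mathbf g_k$ is bounded, both formulas for $\beta_{k+1}$ have numerator $(1+o(1))\|\mathbf g_{k+1}\|^2$. Therefore

$$\frac{\mathbf d_{k+1}}{\|\mathbf g_{k+1}\|^2}=(\theta+o(1))\frac{\mathbf d_k}{\|\mathbf g_k\|^2}-\frac{\mathbf g_{k+1}}{\|\mathbf g_{k+1}\|^2}=\frac{\theta\,\mathbf e}{W}+o(1).\tag{3.6}$$

The component of this vector along $\boldsymbol\nu(\mathbf x_{k+1})$ is $(\theta-1+o(1))/(W\Lambda)$. Hence Lemma 3.2 applies to the second step with $\eta=1$ and $s=1-1/\theta$.

Pass to any subsequence on which the scaled second step converges. Then $\eta_+\ne0$ by (3.5). We also have $|\eta_+|\le\frac32$. Otherwise $s_+^2<\frac49$, and (3.5) would give $-\frac89\le\eta_+\le\frac{13}9$, a contradiction.

Now $\mathbf g_{k+2}=W\Lambda(\eta_+\boldsymbol\nu+o(1))$. With $z=|\eta_+|$, we obtain

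$$\frac{\|\mathbf g_{k+2}\|^2}{|\mathbf g_{k+2}^T\mathbf g_{k+1}|}\to z,\qquad 1+\frac{\|\mathbf g_{k+2}\|}{\|\mathbf g_{k+2}-\mathbf g_{k+1}\|}\ge1+\frac z{1+z}+o(1).$$

Since $z\le\frac32<\frac{1+\sqrt5}2$, we have $z<1+z/(1+z)$. Thus $\beta_{k+2}^{MMSSS2}=0$ for large $\kappa$. For RMIL, (3.6) gives $\|\mathbf d_{k+1}\|=(\theta+o(1))W\Lambda^2$, so $\|\mathbf y\|/W\to|\eta_+(\eta_+-1)|/\theta$.

If $\theta=1$, then $s=0$ and (3.5) becomes $\tau(1+\tau^2)=1$. Hence $\tau=\gamma$, $\eta_+=1+\gamma^2$ and $\eta_+(\eta_+-1)=\gamma$. □

The factor $\|\mathbf g_k\|/\|\mathbf g_k-\mathbf g_{k-1}\|$ in (1.5) is what causes this restart. Without it the threshold for $z$ would be $1$, which is less than $1+\gamma^2$.

**Lemma 3.4.** *Suppose that the height of $\mathbf x_k$ is bounded and bounded away from zero. Suppose also that $\mathbf y=\mathbf d_k+\mathbf g_k$ is bounded, and that it is zero in the case of MMSSS2. Then $\mathbf x_{k+1}-\mathbf x_k=O(h^2)$, and $k+1$ is a floor index of weight $1$.*

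*Proof.* Write $G=G(\mathbf x_k)$. By (3.4), $|G|$ has order $\Lambda$, and $\mathbf d_k=-G\boldsymbol\nu-\mathbf w+\mathbf y$. Along the unit-speed search ray, $f$ has initial derivative $O(\Lambda)$. At distances $O(h^2)$ its second derivative is $\kappa(\|\nabla c\|^2+o(1))$. The step therefore has length $O(\Lambda/\kappa)=O(h^2)$.

Mark values at $\mathbf x_{k+1}$ by a plus sign. The vectors $\mathbf w$ and $\boldsymbol\nu$ change by $O(h^2)$, and $Gh^2\to0$. With $A=W^2-\mathbf w^T\mathbf y$, it follows that

$$\mathbf w_+^T\mathbf d_k=-A+o(1),\qquad \boldsymbol\nu_+^T\mathbf d_k=-G+O(1).$$

The equation $\mathbf g_{k+1}^T\mathbf d_k=0$ now gives $G_+=-(A+o(1))/G$. In particular $\mathbf g_{k+1}=\mathbf w+o(1)$.

Since $\mathbf g_{k+1}^T\mathbf g_k=\mathbf g_{k+1}^T\mathbf y$, both formulas give $\beta_{k+1}=(A+o(1))/G^2$. Hence $\mathbf d_{k+1}=-\mathbf w+o(1)$ and

$$\boldsymbol\nu_+^T\mathbf d_{k+1}=-G_++\beta_{k+1}\boldsymbol\nu_+^T\mathbf d_k=o(1/\Lambda).$$

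These are the conditions for a floor index of weight $1$. □

Let $\Gamma\subset\Sigma$ be the arc of the flow $\mathbf Y'=-\mathbf w(\mathbf Y)$ from $\bar{\mathbf x}$ to the level $\varphi=L$. It has finite length by (A1) and (A4).

**Theorem 3.1.** *Let Assumption 1 hold, and apply MMSSS2 or RMIL to (1.6) with the line search (1.3). Then the set $\{\mathbf x_k\mid k\le\mathrm{NOI}\}$, numbered as in Lemma 3.1, converges to $\Gamma$ in the Hausdorff distance. With $\ell$ denoting arc length,*

$$\lim_{\kappa\to\infty}\frac{\mathrm{NOI}}{\kappa^{1/3}}=\frac{3}{1+\gamma}\int_\Gamma\Big(\frac{B^2}{2W}\Big)^{1/3}d\ell .\tag{3.7}$$

*Proof.* We first find a floor index. If $\bar G=0$ in (3.1), then $0$ is one.

If $\bar G\neq0$, then $\mathbf d_0$ is transversal to $\Sigma$. The second derivative along it has order $\kappa$, so the step has length $O(\kappa^{-1})$. From $\mathbf g_1^T\mathbf d_0=0$ we get

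$$\mathbf g_1=\mathbf w-\frac{W^2}{\bar G}\boldsymbol\nu+O(\kappa^{-1}),\qquad \mathbf g_1^T\mathbf g_0=O(\kappa^{-1}).$$

Both formulas then give $\beta_1=\beta_1^{FR}+O(\kappa^{-1})$, and

$$\frac{\mathbf d_1}{\|\mathbf g_1\|^2}=-\frac{\mathbf g_1}{\|\mathbf g_1\|^2}-\frac{\mathbf g_0}{\|\mathbf g_0\|^2}+O(\kappa^{-1})=\frac{\mathbf e}{W}+O(\kappa^{-1}).$$

Hence $1$ is a floor index of some weight.

For fixed $\kappa$, call $k$ a *turning index* if the height of $\mathbf x_k$ lies in $[1,2]$ and $\|\mathbf d_k+\mathbf g_k\|\le W(\mathbf x_k)$. For MMSSS2 we also require $\mathbf d_k=-\mathbf g_k$. Applying Lemmas 3.3, 3.4 and 3.3 in turn gives a turning index $k_0\le6$ for large $\kappa$, with $\mathbf x_{k_0}\to\bar{\mathbf x}$.

We claim that, for large $\kappa$, every turning index $k$ with $\varphi(\mathbf x_k)\ge L-\delta$ is followed by the turning index $k+3$. We also claim that, uniformly in such $k$, the three steps have length $O(h)$ and

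$$\mathbf x_{k+3}=\mathbf x_k+(1+\gamma)h(\mathbf x_k)\mathbf e(\mathbf x_k)+o(\kappa^{-1/3}).\tag{3.8}$$

Indeed, any sequence of counterexamples would satisfy the hypotheses of Lemma 3.4. That lemma and Lemma 3.3 with $\theta=1$ would give a contradiction, because $1<1+\gamma^2<2$ and $\gamma<1$.

Relation (3.8) is a consistent Euler scheme with step $\kappa^{-1/3}$ for the field $(1+\gamma)(2W/B^2)^{1/3}\mathbf e$. This field is $C^1$ near $\Gamma$. Its trajectory from $\bar{\mathbf x}$ runs along $\Gamma$ and crosses the level $L$ transversally at time

$$\frac1{1+\gamma}\int_\Gamma\Big(\frac{B^2}{2W}\Big)^{1/3}d\ell .$$

By Gronwall's inequality, the scheme converges uniformly up to a slightly later time. At turning indices $f-\varphi=O(\kappa h^4)\to0$. Since $f(\mathbf x_k)$ decreases and each Euler step takes three iterations, the theorem follows. □

### The FR, CD and DY methods

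For FR, put

$$\rho_k=\|\mathbf g_k\|^{-2},\quad \mathbf p_k=\rho_k\mathbf d_k,\quad a_k=\alpha_k/\rho_k,\quad t_k=\sum_{j<k}a_j,\quad S_k=\|\mathbf p_k\|^2.$$

Let $\mathbf p_{-1}=\rho_0(\mathbf d_0+\mathbf g_0)=O(\kappa^{-1})$. For $k\ge0$ we have

$$\mathbf p_k=\mathbf p_{k-1}-\rho_k\mathbf g_k,\quad \mathbf g_k^T\mathbf p_{k-1}=0,\quad \mathbf g_k^T\mathbf p_k=-1,\quad S_k=S_{k-1}+\rho_k .\tag{3.9}$$

In particular $S_k\ge\rho_0\ge1/C$.

Let $\mathbf x(t)$ be the polygon with $\mathbf x(t_k)=\mathbf x_k$ and velocity $\mathbf p(t)=\mathbf p_k$ on $[t_k,t_{k+1})$. We call $t_k$ a node and $a_k$ the duration of step $k$. Along the polygon, write

$$\psi=f(\mathbf x),\qquad r=\nabla c^T\mathbf p,\qquad b=\mathbf p^T\nabla^2c\,\mathbf p,\qquad u=-\mathbf w^T\mathbf p .$$

Inside a step, $c'=r$ and $r'=b$, while $\psi'$ starts at $-1$ and ends at $0$. Therefore

$$\int_{t_k}^{t_{k+1}}\psi''\,dt=1,\qquad \psi''=\kappa r^2+\kappa cb+\mathbf p^T\nabla^2\varphi\,\mathbf p .\tag{3.10}$$

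Fix a number $S_*$, to be chosen in Lemma 3.6. Constants may depend on it unless we say otherwise. Let $K$ be the first index at which

$$f(\mathbf x_K)<L-\delta,\quad\text{or}\quad t_K>T+\delta,\quad\text{or}\quad S_K>S_* .\tag{3.11}$$

By (2.1) and (3.3), every iterate with $f(\mathbf x_k)\ge L-\delta$ satisfies

$$\|\mathbf w(\mathbf x_k)\|\ge w_0\quad\text{or}\quad\rho_k\le C/\kappa .\tag{3.12}$$

For large $\kappa$, such an iterate has $\|\mathbf g_k\|\ge w_0$ and $\kappa|c(\mathbf x_k)|\le C\|\mathbf g_k\|$. Call step $k$ *high* if $\|\mathbf g_k\|\ge\kappa^{7/20}$, and *low* otherwise.

**Lemma 3.5.** *The following statements hold uniformly for $k<K$.*

*(a) $a_k\le C\kappa^{-1/4}$.*

*(b) Any set of steps of total duration $D$ has at most $C\sqrt\kappa\,(\sqrt D+D)$ elements. Moreover,*

$$K=O(\sqrt\kappa),\qquad \int_0^{t_K}r^2\,dt=O(\kappa^{-1/2}).\tag{3.13}$$

*(c) On a high step, $c>0$ and $\psi''=(1+o(1))\kappa cb$, and $f$ decreases by $(\frac12+o(1))a_k$.*

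*(d) On a low step, $\kappa c(\mathbf x_k)^2=O(\kappa^{-3/10})$, and $f$ decreases by $O(\kappa^{-1/4})$.*

*Proof.* By (2.1) and (3.9), $G\,\boldsymbol\nu^T\mathbf p$ is bounded on both sides of $t_k$. Since $\mathbf p$ and $\mathbf w$ are bounded as well,

$$|r(t_k\pm)|\le C/\|\mathbf g_k\| .\tag{3.14}$$

By (A2) and the lower bound on $S_k$, there is $b_0>0$ such that $b\ge b_0$ whenever $|r|$ is small enough.

(a) Suppose that $a_k\ge A\kappa^{-1/4}$ for a fixed $A>0$, and consider the initial part of the step of that duration. By (3.2), the mean value theorem and the boundedness of $r'$, we have $r=o(1)$ there. Hence $c''\ge b_0$. The second difference of $c$ over this interval is then at least $b_0A^2\kappa^{-1/2}/4$. This contradicts (3.2) if $A$ is large.

(b) By (3.14) and (a), we have $r^2\le C(\rho_k+\kappa^{-1/2})$ on step $k$. Thus (3.2) and (3.10) give $1\le C(\kappa a_k\rho_k+\sqrt\kappa\,a_k)$. Consequently

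$$1\le C\sqrt\kappa\,\big(\sqrt{a_k\rho_k}+a_k\big).$$

Summing and using the Cauchy–Schwarz inequality with $\sum\rho_k\le S_*$ proves the first claim. The steps before $K$ have total duration at most $T+\delta+o(1)$, so $K=O(\sqrt\kappa)$. Summing (3.10) now gives $\kappa\int r^2\,dt\le K+C\sqrt\kappa$.

(c) Here $k\ge1$, and $\kappa|c(\mathbf x_k)|$ has order $\|\mathbf g_k\|$. Since $\frac7{20}>\frac13$, we have $\kappa\rho_k=o(\|\mathbf g_k\|)$. By (3.14), on both sides of $t_k$ we have $b\ge b_0$, and the term $\kappa cb$ dominates $\psi''$. The line search gives $\psi''(t_k-)\ge0$, so $c(\mathbf x_k)>0$.

Follow the search ray for a time $A/\|\mathbf g_k\|$, with $A$ fixed. On this interval $r=O(1/\|\mathbf g_k\|)$, the number $\kappa c$ changes by $O(\kappa\rho_k)=o(\|\mathbf g_k\|)$, and $b$ changes by $o(1)$. Hence the second derivative of $f$ along the ray equals $(1+o(1))\kappa cb$. It is constant up to a factor $1+o(1)$ and is at least $\|\mathbf g_k\|/C$. For large $A$ the step therefore ends within this interval. Integrating twice gives the stated decrease.

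(d) We have $\kappa c(\mathbf x_k)^2\le C\|\mathbf g_k\|^2/\kappa=O(\kappa^{-3/10})$. Since $f\ge\varphi$, the decrease is at most $\frac\kappa2c(\mathbf x_k)^2+Ca_k$. □

**Lemma 3.6.** *The number $S_*$ can be chosen so that, for large $\kappa$, one of the first two conditions in (3.11) holds.*

*Proof.* Suppose that both fail. Then (3.12) holds for all $k\le K$. By (3.13), the indices with $\|\mathbf w(\mathbf x_k)\|<w_0$ contribute $o(1)$ to $\sum_{k\le K}\rho_k$.

At $t_k$, the function $u$ jumps by $\rho_k\|\mathbf w(\mathbf x_k)\|^2$. We also have $|u|\le C_0\|\mathbf p\|$, and $|u'|\le C_0\|\mathbf p\|^2$ between nodes, where $C_0$ is independent of $S_*$. Hence, for $k\le K$,

$$w_0^2S_k\le C_0\sqrt{S_k}+C_0\int_0^{t_k}\|\mathbf p\|^2dt+o(1).$$

It follows that $S_k\le C_1+C_1\int_0^{t_k}\|\mathbf p\|^2dt$ for large $\kappa$, with $C_1$ independent of $S_*$. Gronwall's inequality gives $S_K\le C_1e^{C_1(T+\delta)}$. If $S_*$ exceeds this number, the third condition in (3.11) also fails, a contradiction. □

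We fix such an $S_*$. The next lemma shows that low steps are negligible unless $u$ is close to $\frac12$.

**Lemma 3.7.** *Fix $\zeta>0$, a compact interval $I$, and a compact interval $I'$ in its interior. Suppose that, along a sequence $\kappa\to\infty$, we have $I\subset[0,t_K)$, and either $u\ge\frac12+\zeta$ throughout $I$ or $u\le\frac12-\zeta$ throughout $I$. Then the low steps starting in $I'$ have total duration $o(1)$ and decrease $f$ by $o(1)$ in total.*

*Proof.* Consider $E=2bc-r^2$. Between nodes, $E'=2b'c=O(\kappa^{-1/2})$.

At $t_k$, the jump of $2bc$ is $O(|c|/\|\mathbf g_k\|)=O(\kappa^{-1})$. For the one-sided values of $r$ and $u$, relations (2.1) and (3.9) give

$$r^+-r^-=-\rho_kG\|\nabla c\|,\qquad G\,(r^++r^-)=\|\nabla c\|\,(u^++u^--1).$$

Therefore

$$E^+-E^-=\rho_k\|\nabla c\|^2(u^++u^--1)+O(\kappa^{-1}).\tag{3.15}$$

By (3.13), we can choose times $t',t''\in I$ on opposite sides of $I'$, not nodes, at which $r^2=O(\kappa^{-1/2})$. At these times $E=O(\kappa^{-1/2})$.

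Sum (3.15) over the $O(\sqrt\kappa)$ nodes between $t'$ and $t''$. The main terms all have the same sign, and each has size at least $\rho_k/C$. Hence $\sum\rho_k=O(\kappa^{-1/2})$ over these nodes.

A low step has $\rho_k\ge\kappa^{-7/10}$, so there are $O(\kappa^{1/5})$ of them. By Lemma 3.5(a) and (d), their total duration and total decrease are $O(\kappa^{1/5-1/4})=o(1)$. □

We now pass to the limit.

**Lemma 3.8.** *For large $\kappa$ we have $t_K>T+\delta$, and $\psi(t)\to\varphi(\bar{\mathbf x})-t/2$ uniformly on $[0,T+\delta]$.*

*Every sequence $\kappa\to\infty$ has a subsequence on which $\mathbf x$ converges uniformly on this interval to a path $\mathbf X$ in $\Sigma$, and $\mathbf p\to\mathbf X'$ in $L^2$. The function $V$ of (2.2) is the uniform limit of $\frac\kappa2c^2$, so $V\ge0$. The derivative $\mathbf X'$ has a right-continuous version $\mathbf P$, and there is a nonnegative measure $\lambda$ on $[0,T+\delta)$, carried by $\{V=0\}$, such that*

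$$\mathbf P(t)=\int_0^tD\Pi(\mathbf X)[\mathbf P]\,\mathbf P\,dt'-\int_{[0,t]}\mathbf w(\mathbf X)\,d\lambda,\qquad \|\mathbf P(t)\|^2=\lambda([0,t]).\tag{3.16}$$

*Proof.* Freeze $\mathbf x$ and $\psi$ after $t_K$. The paths $\mathbf x$ are uniformly Lipschitz, and the measures $\sum_{k<K}\rho_k\delta_{t_k}$ have mass at most $S_*$. Along a subsequence, $t_K\to\bar t\le T+\delta$, $\mathbf x\to\mathbf X$ uniformly, and the measures converge weakly to some $\lambda$. By (3.2), $\mathbf X$ lies in $\Sigma$.

*The velocity.* The vector $\mathbf q=\Pi(\mathbf x)\mathbf p$ has derivative $D\Pi(\mathbf x)[\mathbf p]\mathbf p$ between nodes and jumps by $-\rho_k\mathbf w(\mathbf x_k)$ at $t_k$. Its variation is thus bounded. By Helly's theorem, we may assume that it converges pointwise on $[0,\bar t)$.

By (3.13), $\mathbf p-\mathbf q\to0$ in $L^2$. Hence $\mathbf p$ converges in $L^2$, and its limit is $\mathbf X'$. Passing to the limit in the equation for $\mathbf q$ and in $S_k=S_{-1}+\sum_{j\le k}\rho_j$ gives (3.16) for almost every $t<\bar t$. For the right-continuous version it holds for all $t<\bar t$.

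*The function value.* We claim that, uniformly in $t'<t''$,

$$0\le\psi(t')-\psi(t'')\le C(t''-t')+o(1).\tag{3.17}$$

By monotonicity and Lemma 3.5(a), it suffices to consider nodes. Up to the first low step, the bound follows from Lemma 3.5(c). At the start of that step $\psi=\varphi(\mathbf x)+o(1)$. Afterwards $\psi\ge\varphi(\mathbf x)$, and $\varphi(\mathbf x)$ is uniformly Lipschitz in $t$. This proves (3.17).

Along a further subsequence, $\psi$ thus converges uniformly to a Lipschitz function $F$ with $F(0)=\varphi(\bar{\mathbf x})$. Then $\frac\kappa2c^2$ converges uniformly to $\tilde V=F-\varphi(\mathbf X)\ge0$. We show that $F'=-\frac12$ almost everywhere on $(0,\bar t)$.

On a compact interval where $\tilde V>0$, all steps are high and have $\rho_k=O(\kappa^{-1})$. Lemma 3.5(c) gives $F'=-\frac12$ there. Since $K=O(\sqrt\kappa)$, the measure $\lambda$ has no mass on $\{t<\bar t\mid\tilde V(t)>0\}$.

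At almost every $t\in(0,\bar t)$ with $\tilde V(t)=0$, we have $\tilde V'(t)=0$ and $\lambda(\{t\})=0$. Then $F'(t)=-U(t)$, where $U=-\mathbf w(\mathbf X)^T\mathbf P$ is continuous at $t$. Suppose that $U(t)\neq\frac12$. The variation of $u$ on a closed interval $I$ around $t$ is at most $C(|I|+\lambda(I))+o(1)$, and $u\to U$ in $L^2$. Hence Lemma 3.7 applies if $I$ is small. Together with Lemma 3.5(c), it gives $F'=-\frac12$ near $t$, a contradiction. So $F'(t)=-\frac12$ in this case too.

Thus $F(t)=\varphi(\bar{\mathbf x})-t/2$ and $\tilde V=V$ on $[0,\bar t]$. In particular $f(\mathbf x_K)\to F(\bar t)\ge L-\delta/2$, so Lemma 3.6 gives $t_K>T+\delta$ for large $\kappa$. The original sequence was arbitrary, so the first assertion holds without passing to a subsequence. □

The following theorem identifies the limit and counts the iterations.

**Theorem 3.2.** *Let Assumption 1 hold, and apply FR, CD or DY to (1.6) with the line search (1.3). Then*

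$$0<\liminf_{\kappa\to\infty}\frac{\mathrm{NOI}}{\sqrt\kappa}\le\limsup_{\kappa\to\infty}\frac{\mathrm{NOI}}{\sqrt\kappa}<\infty .\tag{3.18}$$

*If the billiard is regular, then the polygon $\mathbf x(t)$ converges uniformly on $[0,T]$ to the path $\mathbf X(t)$ of Algorithm 1, and*

$$\lim_{\kappa\to\infty}\frac{\mathrm{NOI}}{\sqrt\kappa}=\int_0^T\sqrt{2V(t)}\;\mathbf X'(t)^T\nabla^2c(\mathbf X(t))\,\mathbf X'(t)\,dt .\tag{3.19}$$

*Proof.* Lemmas 3.5 and 3.8 give $\mathrm{NOI}\le K=O(\sqrt\kappa)$ and $t_{\mathrm{NOI}}\to T$.

Take any subsequential limit from Lemma 3.8, and put $\mathbf P(0-)=0$. Suppose that it agrees with Algorithm 1 up to a transversal collision at a time $t<T$. This is true for $t=0$. Let $m=\lambda(\{t\})$ and $\mathbf P^-=\mathbf P(t-)$. By (3.16),

$$\mathbf P(t)=\mathbf P^--m\mathbf w,\qquad \|\mathbf P(t)\|^2=\|\mathbf P^-\|^2+m .$$

These two equations imply

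$$m\left(m\|\mathbf w\|^2-1-2\mathbf w^T\mathbf P^-\right)=0.$$

If $m=0$, then $V'(t+)=-\frac12-\mathbf w^T\mathbf P^-<0$. This is impossible, because $V(t)=0$ and $V\ge0$. Hence $m=(1+2\mathbf w^T\mathbf P^-)/\|\mathbf w\|^2$, which is the reflection law (2.3).

It follows that $V'(t+)>0$. Until the next zero of $V$, the measure $\lambda$ has no mass, and (3.16) becomes

$$\mathbf X''=D\Pi(\mathbf X)[\mathbf X']\mathbf X'=-\big(\mathbf X'^TD\boldsymbol\nu\,\mathbf X'\big)\boldsymbol\nu .$$

This is the geodesic equation of $\Sigma$. Its solutions are unique because $c\in C^3$. Thus every limit agrees with the first flight of Algorithm 1. If the billiard is regular, induction shows that every limit agrees with it on $[0,T]$, so the whole family converges.

It remains to count. Let $I$ be a compact interval inside one of these flights. On $I$ we have $V>0$, so all steps are high and $\sqrt\kappa\,c\to\sqrt{2V}$ uniformly. By (3.10) and Lemma 3.5(c), the number of steps in $I$ is

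$$(1+o(1))\int_I\kappa cb\,dt+O(1)=\sqrt\kappa\left(\int_I\sqrt{2V}\;\mathbf X'^T\nabla^2c(\mathbf X)\,\mathbf X'\,dt+o(1)\right).$$

For an interval of positive length in the first flight, the last integral is positive by (A2). This proves the lower bound in (3.18).

In the regular case, finitely many disjoint intervals of this kind cover $[0,T]$ except for a set of length $\varepsilon$. By Lemma 3.5(b), the remaining steps before NOI number at most $C\sqrt\kappa\,(\sqrt\varepsilon+\varepsilon+o(1))$. Letting $\kappa\to\infty$ and then $\varepsilon\to0$ gives (3.19). □

**Corollary 3.1.** *Under Assumption 1 and the line search (1.3), the number of iterations of FR, CD or DY on (1.6) is $\Theta(\kappa^{1/6})$ times that of MMSSS2 or RMIL. Regularity of the billiard is not required.*

*Proof.* Combine (3.7) and (3.18). □

## 4. APPLICATION TO TEST FUNCTIONS

The values in this section are evaluations of the formulas above. We report no new computer experiments.

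The Rosenbrock family is given by $\varphi=(1-x_1)^2$ and $c=x_1^2-x_2$. The Maratos family is given by $\varphi=x_1$ and $c=x_1^2+x_2^2-1$. Both satisfy (A1) and (A2), and the usual test functions have $\kappa=200$. For the extended versions with a repeated starting block, as used in [1], every block performs the two-dimensional iteration.

For the Rosenbrock family, (A4) holds whenever $0<L<\varphi(\bar{\mathbf x})$. Along the valley, $(B^2/2W)^{1/3}d\ell=|1-x_1|^{-1/3}|dx_1|$. Hence MMSSS2 and RMIL satisfy

$$\mathrm{NOI}\sim\frac{9}{2(1+\gamma)}\left(\varphi(\bar{\mathbf x})^{1/3}-L^{1/3}\right)\kappa^{1/3}.$$

The standard starting point $(-1.2,1)$ satisfies (A3) with $\bar x_1\approx-1.034$. The coefficient of $\kappa^{1/3}$ is then about $4.29-2.67L^{1/3}$.

For FR, take $\mathbf x_0=(-1,1)\in\Sigma$. The first flight follows the parabola at speed $\sqrt5/4$. As a function of the abscissa $\xi$,

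$$V=4-(1-\xi)^2-\frac2{\sqrt5}\int_{-1}^{\xi}\sqrt{1+4z^2}\,dz .$$

This function is concave for $\xi\ge-1$ and vanishes at $\xi=-1$. At $\xi=1$ it equals $2-\operatorname{arsinh}(2)/\sqrt5\approx1.35$, so the first flight continues past this point. For large $\kappa$, FR therefore comes within $o(1)$ of the minimizer $(1,1)$ while $f$ is still about $1.35$, and then moves away from it.

Table 1 sets the proved orders beside the totals reported in [1]. Those totals come from a strong Wolfe search, with different success rates, on a test set that is largely outside our assumptions. The comparison is therefore only qualitative.

TABLE 1. Reported totals and proved orders

| Method | Total NOI in [1] | NOI under Assumption 1 | Limit path |
|---|---|---|---|
| MMSSS2 | 4,675 | $\Theta(\kappa^{1/3})$ | gradient flow |
| RMIL | 8,419 | $\Theta(\kappa^{1/3})$ | gradient flow |
| DY | 32,135 | $\Theta(\kappa^{1/2})$ | billiard, if regular |
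| FR | 35,402 | $\Theta(\kappa^{1/2})$ | billiard, if regular |
| CD | 37,031 | $\Theta(\kappa^{1/2})$ | billiard, if regular |

## 5. CONCLUSION

In a strictly curved valley of codimension one, with exact line search, the choice of $\beta_k$ changes the order of the iteration count and the law of the limit path. Under Assumption 1, MMSSS2 and RMIL follow the gradient flow and need fewer iterations than FR, CD and DY by a factor of order $\kappa^{1/6}$. The latter three methods converge to the billiard of Algorithm 1 whenever it is regular.

The results concern descent to a fixed noncritical level, not the final convergence to the minimizer. They do not cover the NPRP and WYL formulas, inexact line searches, or valleys of higher codimension.
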